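# A Two-Thirds Power Law for the Number of Inner Problems in Certified Lagrange Relaxation over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Richter, Morari and Jones compute a number $\tilde J$ of fast gradient iterations that solves, to a given accuracy, the dual of a parametric, strongly convex quadratic program over a polytope with $q$ inequalities. Each iteration solves one inner problem. We show that the data behind $\tilde J$ already certify $O\big(\tilde J^{2/3}\ln^{1/3}(e+q\tilde J^{-2/3})\big)$ inner problems for a different outer method. For $q\ge\tilde J^{2/3}$, the smaller of the two counts is optimal up to an absolute constant among deterministic methods that know these data and otherwise access the polytope only through the inner problem. Work between inner problems is not counted. We also give box-constrained MPC problems on which every method confined to the span of its gradients needs order $\tilde J$ inner problems.

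## I. INTRODUCTION

A model predictive controller has to finish its optimization within one sampling period, whatever the state of the plant. A guarantee of this kind requires an iteration count that is known in advance and holds for all admissible states.

Richter, Morari and Jones [1] obtain such a count for model predictive control (MPC) with state and input constraints. They relax the dynamics, apply the fast gradient method to the dual, and bound the Lagrange multipliers through the radius of a ball inscribed in a projected polytope. Because that radius is hard to evaluate, they replace it by a computable lower estimate. We ask how few evaluations of the dual function can be certified from the quantities they compute.

Our starting point is that the computable estimate proves more than is used in [1]. It confines the multipliers to a polytope with few vertices, and only the circumradius of this polytope enters the iteration bound. Retaining the polytope lowers the bound to its two-thirds power, times a logarithmic factor whose order we determine.

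### Problem Setup and Notation

We consider the parametric problem

$$f^*(y)\triangleq\min_{z\in\mathbb K} f(z)=\tfrac12z^THz+g^Tz\quad\text{s.t. } Az=b(y),\tag{1}$$

with $y\in\mathbb Y$, $A\in\mathbb R^{m\times n}$ and a bounded polytope $\mathbb K=\{z\in\mathbb R^n\mid F_i^Tz\le h_i,\ i=1,\dots,q\}$. The norm $\|\cdot\|$ is Euclidean, $\sigma_{\mathbb K}$ is the support function of $\mathbb K$, and $A^\dagger$ is the pseudo-inverse. We put

$$\Phi(J,q)\triangleq J^{2/3}\ln^{1/3}\!\big(e+qJ^{-2/3}\big),$$

which increases in both arguments.

### Contribution and Outline

Let $J$ be the bound of [1] formed with the exact radius, and let $\tilde J\ge J$ be its computable version. For $q\ge\tilde J^{2/3}$, we prove that the worst-case number of inner problems needed by the best deterministic dual method (Definition 2) has the order

$$\min\{J,\ \Phi(\tilde J,q)\}.$$

Thus $\tilde J$ is optimal only if $q$ is exponential in $\tilde J$, whereas $J$ is already optimal for polytopes with order $J$ inequalities. These statements concern the number of inner problems. The outer step of our method is expensive, and we claim no gain in running time.

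Section II recalls the bounds of [1] and discusses related work. Section III fixes the assumptions and the class of methods. Section IV proves the upper and lower bounds, and Section V treats MPC.

## II. LAGRANGE RELAXATION AND RELATED WORK

We work under the assumptions collected in Section III. The dual function is the value of the *inner problem*

$$d(\lambda;y)\triangleq\min_{z\in\mathbb K}f(z)+\lambda^T(Az-b(y)),\tag{2}$$

whose minimizer we denote by $z^*(\lambda)$. The dual function is concave and has maximum $d^*(y)=f^*(y)$. Its gradient $Az^*(\lambda)-b(y)$ is Lipschitz with constant $L^*=\|AH^{-1/2}\|^2$ [1, Thm. 4].

Let $r$ be the largest radius such that $A\mathbb K$ contains the ball of that radius around $b(y)$ for every $y\in\mathbb Y$. Define

$$\bar v\triangleq\sigma_{\mathbb K}(-g)+\sigma_{\mathbb K}(g)+\max_{z\in\mathbb K}\sigma_{\mathbb K}(Hz).\tag{3}$$

Given a strictly feasible point $\bar z(y)$ for each vertex $y$ of $\mathbb Y$, put

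$$s_i\triangleq\min_{y\text{ vertex}}\big(h_i-F_i^T\bar z(y)\big),\qquad c_i\triangleq\frac{(A^\dagger)^TF_i}{s_i},\qquad \tilde r\triangleq\frac1{\max_i\|c_i\|}.\tag{4}$$

The numbers $r$, $\bar v$ and $\tilde r$ are $r_{\min}$, $\bar v_{\max}$ and $\tilde r_{\min}$ in [1]. We call

$$J\triangleq2\sqrt{\frac{L^*}{\epsilon}}\,\frac{\bar v}{r}\qquad\text{and}\qquad\tilde J\triangleq2\sqrt{\frac{L^*}{\epsilon}}\,\frac{\bar v}{\tilde r}$$

the *inradius bound* and the *computable bound*.

*Theorem 1 ([1, Thms. 3, 4, 7 and Cor. 2]):* We have $J\le\tilde J$. For every $y\in\mathbb Y$, the fast gradient method started at zero with step-size $1/L^*$ has dual error at most $\epsilon$ after $\max\{\lceil J-2\rceil,0\}$ iterations.

The multiplier estimate behind Theorem 1 goes back to [2]. Later work studied sharper multiplier bounds [3], primal guarantees [4], [5] and matrix step-sizes [6]. Without further regularity, the accelerated bounds in these papers are proportional to a multiplier norm divided by $\sqrt\epsilon$. This order is unavoidable when only such a norm is known [7], [8]. The verification approach of [9] evaluates a given method on a given problem family, whereas we optimize over methods.

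The closest work in oracle complexity concerns a question of Guzmán [10]: can a function that is smooth in the Euclidean norm be minimized faster if its minimizer lies in an $\ell_1$-ball? The preprint [11] obtains a cubic error decay there, up to logarithmic factors, by coupling gradient steps with nested convex body chasing [12]. We cite [11] from memory and do not rely on it. We claim neither the cubic rate nor the idea of combining gradient steps with cuts.

Our upper bound covers the convex hull of arbitrary vectors. Passing to their coefficients in an $\ell_1$-ball could inflate the smoothness constant by a factor of up to $q$. We also obtain the sharp logarithmic factor, and we prove the matching lower bound within problem class (1).

## III. GENERAL ASSUMPTIONS AND DEFINITIONS

*Definition 1 (Dual $\epsilon$-Solution):* A vector $\lambda$ is a dual $\epsilon$-solution at $y$ if $d^*(y)-d(\lambda;y)\le\epsilon$.

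*Definition 2 (Dual Method):* A dual method is a deterministic procedure that receives $\epsilon$, $y$, $H$, $g$, $A$, $b$ and the *certificate* $(L^*,\bar v,c_1,\dots,c_q)$. It learns about $\mathbb K$ in only one further way: it submits multipliers $\lambda$ and receives $z^*(\lambda)$. Its cost is the number of these inner problems.

*Definition 3 (Optimal Count):* $T(J,\tilde J,q)$ is the least cost within which some dual method returns a dual $\epsilon$-solution for every parameter of every instance with inradius bound at most $J$, computable bound at most $\tilde J$ and at most $q$ inequalities.

We assume throughout the setting of [1, Cor. 2]:

*Assumption 1:* $H$ is positive definite and $A$ has full row rank.

*Assumption 2:* $\mathbb Y$ is a polytope and $b$ is affine.

*Assumption 3:* For each vertex $y$ of $\mathbb Y$, a point $\bar z(y)$ is fixed with $A\bar z(y)=b(y)$ and $F_i^T\bar z(y)<h_i$ for all $i$.

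*Remark 1:* These assumptions imply strong duality and the existence of multipliers. Our method uses only $\epsilon$, the certificate, and values and gradients of $d$. The additional information in Definition 2 strengthens the lower bound.

## IV. THE OPTIMAL NUMBER OF INNER PROBLEMS

This section proves the following result.

*Theorem 2:* There is an absolute constant $c>0$ such that, for $1\le J\le\tilde J$ and $q\ge\tilde J^{2/3}$,

$$\big\lfloor c\min\{J,\Phi(\tilde J,q)\}\big\rfloor\ \le\ T(J,\tilde J,q)\ \le\ \min\{J,\ 80\,\Phi(\tilde J,q)\}.$$

The upper bound holds for every $q$.

We omit the argument $y$ where it is fixed.

### A. Locating the Lagrange Multipliers

Define

$$\mathbb Q\triangleq\bar v\,\mathrm{conv}\{\pm c_1,\dots,\pm c_q\},\qquad\Delta\triangleq\bar v/\tilde r=\max_{x\in\mathbb Q}\|x\|.$$

*Lemma 1:* For all $y\in\mathbb Y$, every Lagrange multiplier $\lambda^*$ lies in $\mathbb Q$.

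*Proof:* Write $y$ as a convex combination of vertices, and let $\bar z$ be the same combination of their strictly feasible points. Then $A\bar z=b(y)$ and $h_i-F_i^T\bar z\ge s_i$.

Take any $w$ with $|c_i^Tw|\le1$ for all $i$. By (4), the point $z=\bar z+A^\dagger w$ lies in $\mathbb K$. The minimizer $z^*=z^*(\lambda^*)$ satisfies $Az^*=b(y)$ and

$$(Hz^*+g+A^T\lambda^*)^T(z-z^*)\ge0.$$

Since $A(z-z^*)=w$, we obtain $-w^T\lambda^*\le(Hz^*+g)^T(z-z^*)\le\bar v$. The bipolar theorem gives $\lambda^*\in\mathbb Q$. ■

To search $\mathbb Q$ we use the center-of-gravity method (see [7], [13]), with volume replaced by the log-concave measure

$$\nu_\rho(dx)\triangleq(2\pi\rho^2)^{-m/2}\exp\Big(-\frac{\mathrm{dist}(x,\mathbb Q)^2}{2\rho^2}\Big)dx,\qquad\rho>0.$$

Its total mass is a rescaled Wills functional [14]. Volumes of inflated sets serve as potentials in a similar way in [15].

We need three published facts, where $\gamma$ denotes a standard Gaussian vector.

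- **(F1)** Under a log-concave density, every closed halfspace containing the centroid has at least a fraction $1/e$ of the mass [16].
- **(F2)** For finitely many vectors $a_i$ and numbers $t_i\ge0$, we have $\Pr(|a_i^T\gamma|\le t_i\ \forall i)\ge\prod_i\Pr(|a_i^T\gamma|\le t_i)$ [17].
- **(F3)** If $\psi$ is even and convex on $\mathbb R^m$ with $0<\int e^{-\psi}<\infty$, then its conjugate satisfies $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^m$. This is Ball's functional Santaló inequality, see [18].

*Lemma 2:* For every $k>0$,

$$\ln\nu_\rho(\mathbb R^m)\le\frac\Delta\rho\sqrt{2\ln(e+q/k)}+k.$$

*Proof:* The conjugate of $\psi=\frac12\mathrm{dist}(\cdot,\mathbb Q/\rho)^2$ is $\frac12\|\cdot\|^2+\sigma_{\mathbb Q}/\rho$. Hence (F3) gives

$$\nu_\rho(\mathbb R^m)\cdot\mathbb E\,e^{-\sigma_{\mathbb Q}(\gamma)/\rho}\le1.$$

Put $t=\sqrt{2\ln(e+q/k)}$ and $p=\Pr(|\gamma_1|>t)$. By (F2), the event $\sigma_{\mathbb Q}(\gamma)\le t\Delta$ has probability at least $(1-p)^q$. Therefore

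$$\ln\nu_\rho(\mathbb R^m)\le t\Delta/\rho-q\ln(1-p).$$

Since $t\ge\sqrt2$, we have $p\le\sqrt{2/\pi}\,e^{-t^2/2}/t\le0.57e^{-t^2/2}\le0.21$. It follows that $-\ln(1-p)\le p/(1-p)\le e^{-t^2/2}\le k/q$. ■

Let $\mathbb S$ be a convex set of positive measure. We call a point *balanced* for $\mathbb S$ if every closed halfspace containing it carries at least one third of the $\nu_\rho$-mass of $\mathbb S$. By (F1), the centroid of $\nu_\rho$ restricted to $\mathbb S$ is balanced.

*Lemma 3:* Let $\mathbb S_0=\mathbb R^m$. For $0\le i<M$, let $x_i$ be balanced for $\mathbb S_i$, let $u_i$ be a unit vector, and put

$$\mathbb S_{i+1}=\mathbb S_i\cap\{x\mid u_i^T(x-x_i)\ge0\}.$$

If some $\lambda^*\in\mathbb Q$ satisfies $u_i^T(\lambda^*-x_i)\ge2\rho$ for all $i$, then $M\le3\ln\nu_\rho(\mathbb R^m)$.

*Proof:* Each cut removes at least a third of the mass, so $\nu_\rho(\mathbb S_M)\le(2/3)^M\nu_\rho(\mathbb R^m)$.

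Because $\mathrm{dist}(x,\mathbb Q)\le\|x-\lambda^*\|$, the measure $\nu_\rho$ dominates the law of $\lambda^*+\rho\gamma$. This random point lies in $\mathbb S_M$ whenever $|u_i^T\gamma|\le2$ for all $i$. By (F2), $\nu_\rho(\mathbb S_M)\ge0.95^M$. The claim follows from $\ln(0.95\cdot3/2)>1/3$. ■

### B. An Upper Bound on the Number of Inner Problems

Algorithm 1 keeps a multiplier $\lambda$ and a value $\underline d\le d(\lambda)$. Each inner problem either raises $\underline d$ by a prescribed amount or produces a cut.

**Algorithm 1** Accelerated Center-of-Gravity Method for the Dual Problem

**Require:** Accuracy $\epsilon$ and a certificate with $\tilde J\ge1$

1. Set $\lambda=0$ and $\underline d=d(0)$.
2. **for** $j=\lfloor\log_2\tilde J^2\rfloor$ down to $0$ **do**
3. &emsp;Set $\delta=2^j\epsilon$, $k=\Phi(2^{-j/2}\tilde J,q)$, $\rho=\frac12\sqrt{k\delta/L^*}$ and $\mathbb S=\mathbb R^m$.
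4. &emsp;**repeat** $\lfloor11k\rfloor$ times
5. &emsp;&emsp;Choose $x$ balanced for $\mathbb S$ and set $\mu=(1-1/k)\lambda+x/k$.
6. &emsp;&emsp;Set $G=\nabla d(\mu)$ and $d^+=d(\mu)+\|G\|^2/(2L^*)$.
7. &emsp;&emsp;**if** $d^+\ge\underline d+\delta/(2k)$ **then** set $\lambda=\mu+G/L^*$ and $\underline d=d^+$ {ascent}
8. &emsp;&emsp;**else** replace $\mathbb S$ by $\mathbb S\cap\{x'\mid G^T(x'-x)\ge0\}$ {cut}
9. **return** $\lambda$

A cut retains at least a third of the mass, so line 5 is always well defined.

*Theorem 3:* Let $\tilde J\ge1$. For every $y\in\mathbb Y$, Algorithm 1 returns a dual $\epsilon$-solution and solves at most $80\,\Phi(\tilde J,q)$ inner problems.

*Proof:* Smoothness gives $d(\mu+G/L^*)\ge d^+$, so $\underline d\le d(\lambda)$ holds throughout. The gap $\Gamma\triangleq d^*-\underline d$ never increases. By Lemma 1, it is initially at most $L^*\Delta^2/2=\epsilon\tilde J^2/8$, which is below $2\delta$ for the first value of $j$.

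We show that a pass of the outer loop that starts with $\Gamma\le2\delta$ ends with $\Gamma\le\delta$. Suppose instead that $\Gamma>\delta$ up to and including its end. Put $J_j=2^{-j/2}\tilde J$, so that $k\ge J_j^{2/3}\ge1$.

Each ascent step reduces $\Gamma$ by at least $\delta/(2k)$. Hence there are fewer than $2k$ of them.

Now consider a cut step. Concavity gives

$$\underline d\le d(\mu)+G^T(\lambda-\mu),\qquad d^*\le d(\mu)+G^T(\lambda^*-\mu).$$

Averaging with weights $1-1/k$ and $1/k$ yields

$$\underline d+\frac\Gamma k\le d^+-\frac{\|G\|^2}{2L^*}+\frac1kG^T(\lambda^*-x).$$

Since $\Gamma>\delta$ and $d^+<\underline d+\delta/(2k)$, we conclude that

$$G^T(\lambda^*-x)>\frac\delta2+\frac{k\|G\|^2}{2L^*}\ge\|G\|\sqrt{\frac{k\delta}{L^*}}=2\rho\|G\|.$$

So $G\ne0$, and Lemma 3 applies to the cuts of this pass with $u=G/\|G\|$.

We have $\Delta/\rho=J_j/\sqrt k$, and $k\ge J_j^{2/3}$ implies $k^3\ge J_j^2\ln(e+q/k)$. Lemma 2 therefore gives $\ln\nu_\rho(\mathbb R^m)\le(\sqrt2+1)k$. The pass thus contains fewer than

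$$2k+3(\sqrt2+1)k<10k\le\lfloor11k\rfloor$$

steps, a contradiction. By induction, $\Gamma\le\epsilon$ after the last pass.

It remains to count the steps. For $a\ge1$ and $t\ge0$ we have $\ln(e+at)\le\ln a+\ln(e+t)\le a\ln(e+t)$. Taking $a=2^{j/3}$ gives $\Phi(J_j,q)\le2^{-2j/9}\Phi(\tilde J,q)$. As $\Phi(\tilde J,q)\ge1$, the number of inner problems is at most

$$1+\frac{11}{1-2^{-2/9}}\,\Phi(\tilde J,q)\le80\,\Phi(\tilde J,q).\qquad■$$

If the computable bound of an instance is below one, then $\lambda=0$ is already a dual $\epsilon$-solution. Theorems 1 and 3, together with the monotonicity of $\Phi$, prove the upper bound in Theorem 2.

*Remark 2:* Lemma 1 and Theorem 3 hold for any choice of the points $\bar z(y)$ and with any right inverse of $A$ in place of $A^\dagger$. The two-thirds power therefore also applies after these choices have been optimized.

*Remark 3:* Finding a balanced point requires no inner problem. It can be approached by log-concave sampling [13], [16], whose cost we do not analyze.

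### C. A Matching Lower Bound

We use the resisting-oracle technique of [7] with staggered linear pieces, as in [19]. The new difficulty is that the method sees the whole certificate. The hidden directions must leave no trace in it, although $\mathbb K$ has few inequalities and $\tilde r$ has to be large.

We start with a fixed polytope. By Kashin's theorem [20], there is an absolute constant $c_0>0$ such that, for each $m$, some $E\in\mathbb R^{m\times2m}$ with orthonormal rows satisfies

$$\|E^Tx\|_1\ge c_0\sqrt{2m}\,\|x\|\qquad\forall x\in\mathbb R^m.\tag{5}$$

*Lemma 4:* For integers $1\le\ell\le k$ there are $m\ge2k$ and a polytope

$$\mathbb P=\{(w,\omega)\in\mathbb R^m\times\mathbb R^{2m}\mid\Theta w+\Xi\omega\le\mathbf1\}$$

with at most $3k5^\ell+12k$ inequalities and the following properties:

- (i) $\mathbb P$ lies in the unit ball.
- (ii) Every row of $\Theta$ has norm at most $10.5\sqrt{k/\ell}$.
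- (iii) The projection of $\mathbb P$ onto $w$ contains the ball of radius $c_0/3$ around the origin.

*Proof:* Put $n_b=\lceil2k/\ell\rceil\le3k/\ell$ and $m=n_b\ell\le3k$. Split vectors in $\mathbb R^m$ into $n_b$ blocks of length $\ell$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^\ell$ with at most $5^\ell$ points. Then $\max_{\theta\in\mathcal N}\theta^Tx\ge\|x\|/2$ for all $x\in\mathbb R^\ell$.

Define $\mathbb P$ by

$$6\sqrt{n_b}\;\theta^T(w-E\omega)_{[a]}\le1,\qquad\pm3\sqrt{2m}\,\omega_i\le1,$$

for all $\theta\in\mathcal N$, all blocks $a$ and all $i$. These are at most $n_b5^\ell+4m$ inequalities.

They imply $\|w-E\omega\|\le1/3$ and $\|\omega\|\le1/3$, hence $\|w\|\le2/3$, which proves (i). Property (ii) follows from $6\sqrt3<10.5$. The projection contains $\{E\omega\mid\|\omega\|_\infty\le1/(3\sqrt{2m})\}$. By (5), the support function of this set is at least $c_0\|x\|/3$, which proves (iii). ■

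*Theorem 4:* Let $1\le\ell\le k$ be integers. There is a family of instances with $H=I$, inradius bound at most $60k/c_0$, computable bound at most $420\sqrt{k^3/\ell}$ and at most $k30^\ell$ inequalities, on which every dual method needs at least $k$ inner problems in the worst case.

*Proof:* *The family.* Take $\mathbb P$ from Lemma 4. Instances are indexed by orthonormal vectors $u_1,\dots,u_k\in\mathbb R^m$, and we put $u_{-j}=-u_j$. The variable is $z=(w,\omega,\xi)$, where $\xi$ has components $\xi_j$ for $j=\pm1,\dots,\pm k$. Let $\mathbb K$ be given by

$$\Theta\Big(w-\sum_j\xi_ju_j\Big)+\Xi\omega\le(1-\mathbf1^T\xi)\mathbf1,\qquad\xi\ge0,\qquad\mathbf1^T\xi\le1.\tag{6}$$

The number of inequalities is at most $3k5^\ell+15k\le k30^\ell$. With $\mathbf e_j$ denoting the unit vectors in $\xi$-space, $\mathbb K$ is the convex hull of $\mathbb P\times\{0\}$ and the points $p_j=(u_j,0,\mathbf e_j)$. In particular, $\max_{z\in\mathbb K}\|z\|^2=2$.

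Let $\mathbb Y$ be a single point, put $V=10k^{3/2}$, and set

$$H=I,\qquad g^Tz=\sum_{j=1}^k(3j-V)\xi_j,\qquad Az=w,\qquad b=0,\qquad\epsilon=k.$$

*The certificate.* Clearly $L^*=1$, and (3) gives $\bar v=(V-3)+0+2=V-1$. Choose $\bar z=(0,0,\frac1{4k}\mathbf1)$. Since $\sum_ju_j=0$, this point is strictly feasible and has slack $1/2$ in the first group of (6). As $A^\dagger=A^T$, the vectors $c_i$ of that group are twice the rows of $\Theta$, and all other $c_i$ vanish.

Thus the input of a dual method is the same for the whole family. Lemma 4 gives $1/\tilde r\le21\sqrt{k/\ell}$ and $r\ge c_0/3$. Together with $2\sqrt{L^*/\epsilon}\,\bar v\le20k$, this proves the two stated bounds.

*What an inner problem reveals.* Let $\mathbb K_t$ be the face of $\mathbb K$ on which $\xi_j=0$ for $|j|>t$. It depends only on $u_1,\dots,u_t$. We claim that, for $1\le t\le k$,

$$\lambda\perp u_t,\dots,u_k\quad\Longrightarrow\quad z^*(\lambda)\in\mathbb K_t.\tag{7}$$

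Suppose that $z=z^*(\lambda)$ has $\xi_j>0$ for some $|j|>t$. By (6), $p_t-p_j$ is a feasible direction at $z$. It has norm $2$, it satisfies $g^T(p_t-p_j)\le-3$, and $\lambda^TA(p_t-p_j)=0$. The derivative of the objective in (2) along this direction is therefore at most

$$2\|z\|-3\le2\sqrt2-3<0.$$

This contradicts optimality and proves (7).

*The adversary.* Suppose that a method always stops within $k-1$ inner problems. By padding, we may assume that it submits $\lambda_1,\dots,\lambda_{k-1}$ and returns $\lambda_k$.

When $\lambda_t$ is announced, choose a unit vector $u_t$ orthogonal to $\lambda_1,\dots,\lambda_t$ and $u_1,\dots,u_{t-1}$. This is possible because $m\ge2k$. For $t<k$, answer with the minimizer of the objective in (2) over $\mathbb K_t$. In the resulting instance, $\lambda_t\perp u_t,\dots,u_k$ for every $t$. By (7), all answers are correct for that instance.

*The error.* Since $\lambda_k\perp u_k$, evaluating the objective in (2) at $p_k$ gives

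$$d(\lambda_k)\le1+3k-V.$$

Now let $\hat\lambda=4k\sum_{j=1}^ku_j$, which has norm $4k^{3/2}$. The linear function $g^Tz+\hat\lambda^Tw$ is at least $4k+3-V$ at $p_1,\dots,p_k$. At $p_{-1},\dots,p_{-k}$ and on $\mathbb P\times\{0\}$, it is at least $-4k^{3/2}\ge4k+2-V$. The quadratic term is nonnegative, so

$$d^*\ge d(\hat\lambda)\ge4k+2-V.$$

Hence $d^*-d(\lambda_k)\ge k+1>\epsilon$, and the method fails. ■

*Proof of the lower bound in Theorem 2:* Put $c=\min\{1/420,\,c_0/60\}$ and

$$\beta=\ln(e+q\tilde J^{-2/3}),\qquad k=\big\lfloor c\min\{J,\Phi(\tilde J,q)\}\big\rfloor,\qquad\ell=\min\{k,\lceil\beta/7\rceil\}.$$

We may assume $k\ge1$. It suffices to check that the family of Theorem 4 meets the three limits in Definition 3.

Its inradius bound is at most $60k/c_0\le J$.

If $\ell=k$, its computable bound is at most $420k\le J\le\tilde J$. Otherwise $\ell\ge\beta/7$. Since $k^3\le c^3\tilde J^2\beta$, the computable bound is then at most $420\sqrt{7c^3}\,\tilde J\le\tilde J$.

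Finally, $\ln30<3.5$ gives $30^\ell\le30e^{\beta/2}$. Using $\beta^{1/3}\le e^{\beta/2}$ and $q\ge\tilde J^{2/3}$, the number of inequalities is at most

$$k30^\ell\le30c\,\tilde J^{2/3}e^\beta=30c\,(e\tilde J^{2/3}+q)\le30c(e+1)q\le q.\qquad■$$

The two bounds of [1] can now be compared directly.

*Corollary 1:* Let $J,\tilde J\ge1$ and $\eta>0$.

- (i) $T(\tilde J,\tilde J,q)\ge\eta\tilde J$ is possible only if $\ln(e+q)\ge(\eta/80)^3\tilde J$.
- (ii) $T(J,J^{3/2},\lceil J\rceil)\ge\lfloor cJ\rfloor$.

*Proof:* Apply Theorem 2, using $\Phi(\tilde J,q)^3\le\tilde J^2\ln(e+q)$ for (i) and $\Phi(J^{3/2},q)\ge J$ for (ii). ■

## V. CONSEQUENCES FOR MPC

Linear MPC with positive definite weights and polytopic constraints has the form (1) [1, Sec. V]. With horizon $N$, $n_x$ states, $n_u$ inputs and box constraints, we have $q=2(N+1)n_x+2Nn_u$. Under Assumptions 1–3, Theorem 3 needs no additional offline optimization: one stores the vectors $c_i$ instead of only their largest norm.

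*Remark 4:* The polytopes (6) are not boxes, and we do not claim the lower bound of Theorem 2 for the subclass of MPC problems. It also says nothing for $q<\tilde J^{2/3}$, where cutting-plane methods [13] can need far fewer inner problems. The small ball on plate problems of [1] lie in that range.

The following example shows that the gain in Theorem 3 cannot be obtained by changing step-sizes or momentum. Call a method a *span method* if each submitted multiplier, and the output, lies in the linear span of the preceding gradients. This includes the fast gradient method started at zero, with arbitrary scalar step-sizes, momentum coefficients and restarts. It excludes matrix step-sizes such as those of [6].

*Example: A Sampled Integrator*

Let $\tau=1/N$ and consider $x_{t+1}=x_t+\tau u_t$ over a horizon $N\ge2$. All state, input and terminal weights equal $\tau$. All states and inputs are confined to $[-2,2]$, and the initial state is $y\in[-1,1]$. Thus $H=\tau I$, $g=0$ and $q=4N+2$. The rows of $Az$, numbered $0,\dots,N$, are $x_0$ and $x_{t+1}-x_t-\tau u_t$. We take $\epsilon=1/8$ and let $\bar z(y)$ be the trajectory $x_t=y$, $u_t=0$.

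*Theorem 5:* For this problem $\tilde J\le608N$, so Algorithm 1 solves $O(N^{2/3}\ln^{1/3}N)$ inner problems. Every span method needs at least $N/4$ inner problems at $y=1$.

*Proof:* We have $L^*\le(4+\tau^2)/\tau\le5N$, $\bar v=4\tau(2N+1)\le12$ and $s_i\ge1$.

To estimate $\tilde r$, let $\|w\|=1$ and $(x,u)=A^\dagger w$. The equation $Az=w$ has a solution with zero inputs and norm at most $N+1$. Since $A^\dagger w$ is the solution of least norm, $\|u\|\le2N$. Summing the rows gives

$$|x_t|\le\sqrt{N+1}+\tau\sqrt N\,\|u\|\le4\sqrt N.$$

As $(x,u)$ lies in the range of $A^T$, we have $u_t=-\tau\sum_{j>t}x_j$, so also $|u_t|\le4\sqrt N$. Hence $1/\tilde r\le4\sqrt N$ and $\tilde J\le96\sqrt{40}\,N\le608N$. Theorem 3 gives the stated count.

Now let $y=1$. The inner minimizer is obtained by clipping the components of $-A^T\lambda/\tau$. If $\lambda$ is supported on rows $0,\dots,j-1$, then $x_t=u_t=0$ for $t\ge j$, and $\nabla d(\lambda)$ is supported on rows $0,\dots,j$.

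After $i\le N$ inner problems, the output $\lambda$ of a span method is therefore supported on rows $0,\dots,i-1$. The point with $x_0=\dots=x_{i-1}=1$ and all other components zero lies in $\mathbb K$ and satisfies these rows. Consequently $d(\lambda)\le i/(2N)$.

On the other hand, take a feasible trajectory and put $a=\sqrt\tau\,\|u\|$. Then $x_t\ge1-a$ for all $t$, and its cost is at least

$$\tfrac12\big(a^2+\max\{1-a,0\}^2\big)\ge\tfrac14.$$

So $d^*\ge1/4$, and a dual $\frac18$-solution requires $i\ge N/4$. ■

On this family, the bound of [1] is thus tight up to a constant factor for all span methods, while the same certificate yields a count that is sublinear in the horizon.

## REFERENCES

[1] S. Richter, M. Morari, and C. N. Jones, "Towards computational complexity certification for constrained MPC based on Lagrange relaxation and the fast gradient method," in *Proc. IEEE CDC-ECC*, 2011, pp. 5223–5229.

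[2] O. Devolder, F. Glineur, and Y. Nesterov, "Double smoothing technique for large-scale linearly constrained convex optimization," *SIAM J. Optim.*, vol. 22, 2012.

[3] S. Richter, C. N. Jones, and M. Morari, "Certification aspects of the fast gradient method for solving the dual of parametric convex programs," *Math. Methods Oper. Res.*, vol. 77, 2013.

[4] P. Patrinos and A. Bemporad, "An accelerated dual gradient-projection algorithm for embedded linear model predictive control," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[5] I. Necoara and A. Patrascu, "Iteration complexity analysis of dual first order methods for conic convex programming," arXiv:1409.1462.

[6] P. Giselsson, "Improving fast dual ascent for MPC, Part II: The embedded case," arXiv:1312.3013.

[7] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

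[9] V. Ranjan, J. Park, S. Gualandi, A. Lodi, and B. Stellato, "Exact verification of first-order methods via mixed-integer linear programming," arXiv:2412.11330.

[10] C. Guzmán, "Open problem: The oracle complexity of smooth convex optimization in nonstandard settings," in *Proc. COLT*, 2015.

[11] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, "Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization," preprint, 2026 (bibliographic details not verified).

[12] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[13] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM*, vol. 51, 2004.

[14] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, 1996.

[15] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," in *Proc. SODA*, 2021.

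[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[17] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[18] S. Artstein-Avidan, B. Klartag, and V. Milman, "The Santaló point of a function, and a functional form of the Santaló inequality," *Mathematika*, vol. 51, 2004.

[19] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[20] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.
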